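\documentclass[12pt, draftcls, oneside, onecolumn, technote, letter]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf Velocity-free Detumbling Based on the Measurement\\ of a Single Unknown Moving Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attitude controllers that replace gyroscopes by vector measurements need to know how the measured vectors move in the inertial frame. We show that a rigid body can be brought to rest without this knowledge. The only sensor measures one direction whose motion is unknown, and the only available torque is bounded and orthogonal to that direction, as for a satellite with a magnetometer and magnetic coils. We assume that the body is not flat, that its unknown inertia lies in a known compact set, and that the direction obeys known bounds on its smoothness (of order $s>3$) and on its departure from planar motion. For noise and disturbance torques below a sufficiently small known level $\nu$, the proposed controller leaves, from every initial state, a residual spin of order $\nu^{\gamma}$, where $\gamma=\min\{1-3/s,\,1/2-1/s\}$. Without noise and disturbances, the angular velocity can be driven to zero exponentially. We also prove that, when the bounds on the direction can be met strictly, no deterministic controller improves the exponent $\gamma$, even with known inertia and bounded torques about all three axes. For $s=3$, the residual spin cannot be made to vanish with $\nu$.
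\end{abstract}

\section{Introduction}
Controlling the rotation of a rigid body without gyroscopes is a long-standing problem in aerospace engineering. Tayebi, Roberts and Benallegue \cite{TRB} observed that the classical velocity-free controllers are circular, since they use an attitude estimate that is usually computed from gyroscope data. They removed the circularity by feeding back the vector measurements directly. Their controller does not use the inertia matrix, but it needs two non-collinear reference vectors that are known and constant. The same holds for its refinements in \cite{Benziane,Berkane}. A single constant reference is enough for local estimation of the angular velocity, provided that the inertia is known and the motion is exciting \cite{Magnis}.

A second circularity remains. A vector sensor sees only the motion of the body relative to the reference. To deduce the rotation of the body one needs the motion of the reference, and to measure the motion of the reference one needs the rotation of the body. The best known instance is magnetic detumbling, which is often carried out before the orbit, and hence the local geomagnetic field, is known on board. The classical B-dot law \cite{Stickler} and its variant \cite{Desouky} treat the field as fixed. As a result, they leave a residual spin, since they damp the rotation relative to a field that is itself turning (see the comparison in \cite{Willis}). The rate estimators of \cite{PsiakiOshman,Tortora} rest on the same approximation. The methods that avoid it use rate measurements \cite{Avanzini,Invernizzi,Willis}, attitude measurements \cite{Lovera,Celani}, or a model of the field along the orbit \cite{Psiaki}. It is therefore natural to ask whether one of these sources of inertial information is indispensable.

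We prove that none of them is. When the torque is switched, the third derivative of the measured vector jumps, and the jump contains a Coriolis term that is linear in the absolute angular velocity. A sufficiently smooth reference cannot imitate this jump. From this fact we derive a bounded controller that detumbles the body from every initial state, without knowing the reference or the inertia (Theorem 1). It requires a non-flat body, a reference that is smooth of order $s>3$ and persistently non-planar, and known bounds on these properties and on the inertia. With small measurement and torque errors of known size $\nu$, the residual spin is $O(\nu^\gamma)$, where
\begin{equation}\label{gamma}
\gamma=\min\left\{1-\frac3s,\ \frac12-\frac1s\right\}.
\end{equation}
For instance, $\gamma=1/4$ if the reference has four bounded derivatives. We then show that both this exponent and the threshold $s=3$ are sharp among all deterministic controllers with bounded torque, provided that some reference satisfies the prescribed bounds strictly (Theorem 2). To our knowledge, neither the possibility of exact detumbling in this setting nor its optimal accuracy has been established before.

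Several ingredients are borrowed. Sensing rotation through a forced response is the principle of the vibratory gyroscope, which goes back to Bryan \cite{Bryan}; here the whole body serves as the sensing element. Alternating observation and control follows Coron \cite{Coron}. The use of switched inputs to generate Lie derivatives is classical in nonlinear observability \cite{Hermann}, and so are the error rates of numerical differentiation (see, \textit{e.g.,} \cite{Levant}). Our first control stage is a resetting virtual absorber in the sense of \cite{Bupp}, and the lower bound uses a volume argument known from data-rate theorems \cite{Nair}.

\section{Equations of motion and measurement model}
Let $R\in SO(3)$ be the orientation of the body with respect to an inertial frame, and let $\omega$ be its angular velocity in the body frame. Let $S(x)$ be the skew-symmetric matrix such that $S(x)y=x\times y$. We write $|\cdot|$ for the Euclidean and Frobenius norms. The canonical basis $e_1,e_2,e_3$ is extended periodically by $e_{i+3}=e_i$.

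The reference is a unit vector $r(t)\in\mathbb S^2$, given in the inertial frame, and $b=R^Tr$ is its expression in the body frame. The system is
\begin{equation}\label{sys}
\dot R=RS(\omega),\qquad J\dot\omega=J\omega\times\omega+m\times b+w,\qquad y=b+n.
\end{equation}
Here $J=J^T>0$ is the inertia matrix, $y$ is the measurement, $n$ is the noise and $w$ is a disturbance torque. The input $m$ must satisfy $|m|\le\bar m$, where $\bar m>0$ is given and may be arbitrarily small.\footnote{For a satellite, $r$ is the direction of the magnetic field, and the commanded dipole is $m$ divided by the measured field strength. The error in that measurement can be included in $w$. A fully actuated body can apply the torque $m\times y$, with the same effect.}

We will use the inertial angular momentum $L=RJ\omega$, which satisfies $\dot L=R(m\times b+w)$, and the symmetric matrices
\[
H=J^{-1},\qquad G=\mathrm{tr}(J)I_3-2J,\qquad K=\frac{JG}{\det J}.
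\]
If $\omega$ and $\omega'$ solve Euler's equation with the same inertia and the same torque, then $d=\omega'-\omega$ solves the linear equation
\begin{equation}\label{diff}
\dot d=B(\bar\omega,d),\qquad \bar\omega=\tfrac12(\omega+\omega'),\qquad B(a,d):=H(Ja\times d+Jd\times a).
\end{equation}

For a real number $s\geq3$, let $l=\lceil s\rceil-1$ and define the H\"older seminorm
\[
\|f\|_s=\max\left\{\max_{1\le j\le l}\sup_t|f^{(j)}(t)|,\ \sup_{0<|t-t'|\le1}\frac{|f^{(l)}(t)-f^{(l)}(t')|}{|t-t'|^{s-l}}\right\}.
\]
When $s$ is an integer, this is a bound on the first $s$ derivatives of $f$.

\section{Problem Statement}
The inertia $J$, the signals $r,n,w$ and the initial state are unknown. Only the following bounds are available to the designer.

\begin{assumption}\label{aJ}
The matrix $J$ belongs to a known compact set $\mathcal J$ of positive definite matrices for which $G>0$.
\end{assumption}

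\begin{assumption}\label{ar}
For known positive constants $\Lambda,T,\mu$, one has $\|r\|_s\le\Lambda$ and
\begin{equation}\label{PE}
\int_t^{t+T}r(t')r(t')^T\,dt'\ge\mu I_3\qquad\text{for all }t\ge0.
\end{equation}
\end{assumption}

\begin{assumption}\label{an}
The noise $n$ is continuous, $w$ is measurable, and $|n(t)|\le\nu$, $|w(t)|\le\nu$ for a known $\nu\in(0,1]$.
\end{assumption}
\vskip 0.08in

The condition $G>0$ is the strict triangle inequality for the principal moments. It holds for every body whose mass is not contained in a plane. Assumption \ref{ar} holds, with suitable constants, for every smooth periodic or quasi-periodic direction that is not confined to a plane through the origin. Some motion of $r$ is necessary, since $r^TL$ is conserved when $r$ is constant and $w=0$.

\begin{definition}
A \textit{scenario} is a triple $(r,n,w)$ satisfying Assumptions \ref{ar} and \ref{an}. A \textit{controller} is any deterministic causal rule that produces $m$, with $|m|\le\bar m$, from $y$, and for which the closed loop has a unique solution on every interval $[0,t]$ in every scenario. The \textit{residual spin} of a solution is $\limsup_{t\to\infty}|\omega(t)|$.
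\end{definition}
\vskip 0.08in

Replacing $(R,r)$ by $(QR,Qr)$, with $Q$ a constant rotation, changes neither $y$ nor the assumptions. No prescribed attitude can therefore be reached. Our objective is to make the residual spin as small as possible, for all inertias in $\mathcal J$, all scenarios and all initial states.

An example shows the difficulty. Let $a\ne0$ be an eigenvector of $J$, and let $R(t)=e^{tS(a)}$ and $r(t)=e^{tS(a)}r(0)$, with $r(0)$ neither parallel nor orthogonal to $a$. This is a torque-free motion, and Assumption \ref{ar} holds with suitable constants. Yet $b$ is constant, so the B-dot law $m=-k\dot b$ applies no torque and the spin persists, even with a perfect sensor.

\section{Main results}
\subsection{Preliminary results}
Throughout this subsection, $s>3$ and Assumptions \ref{aJ} and \ref{ar} are in force. The first lemma shows how the absolute angular velocity enters the measurement. We write $[f]=f(t^+)-f(t^-)$ for the jump of $f$ at $t$.

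\begin{lem}\label{jump}
Let $w=0$ and let $m$ be, near a time $t$, the sum of a smooth function and a step of height $e\in\mathbb R^3$ located at $t$. Then, at that time,
\begin{align}
[\ddot b]&=b\times H(e\times b),\label{j2}\\
[b^{(3)}]&=3\dot b\times H(e\times b)+b\times H(e\times\dot b)+(b^TK\omega)\,e\times b.\label{j3}
\end{align}
\end{lem}
\begin{IEEEproof}
Put $\tau=m\times b$ and $\alpha=H(e\times b)$. Differentiating $\dot b=b\times\omega+R^T\dot r$ gives
\[
\ddot b=b\times H\tau+(2\dot b-b\times\omega)\times\omega+b\times H(J\omega\times\omega)+R^T\ddot r.
\]
Only the first term jumps, which proves (\ref{j2}). The last term is continuously differentiable. Since $[\dot\omega]=\alpha$, $[\ddot b]=b\times\alpha$ and $[\dot\tau]=e\times\dot b$, one more differentiation gives
\[
\begin{split}
[b^{(3)}]={}&3\dot b\times\alpha+b\times H(e\times\dot b)\\
&+(b\times\alpha)\times\omega-(b\times\omega)\times\alpha+b\times H(J\alpha\times\omega+J\omega\times\alpha).
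\end{split}
\]
By the Jacobi identity, the first two terms of the second line add up to $b\times(\alpha\times\omega)$. Because
\[
J(\alpha\times\omega)+J\alpha\times\omega+\alpha\times J\omega=\mathrm{tr}(J)\,\alpha\times\omega,
\]
the second line equals $b\times H(\alpha\times G\omega)$. Finally, the identity $Jx\times Jx'=\det(J)H(x\times x')$ gives $H(\alpha\times G\omega)=(e\times b)\times K\omega$, and $b\times((e\times b)\times K\omega)=(b^TK\omega)\,e\times b$.
\end{IEEEproof}

Apart from the measured signal $b$, nothing about the reference appears in (\ref{j2})--(\ref{j3}). These formulas give part of $H$ and the single number $b^TK\omega$. The next two lemmas show that this is enough to recover $J$ and $\omega$. On $\mathbb S^2\times\mathbb R^3$, define the function $F_0(b,d)=b^TKd$ and the polynomial vector fields
\[
Z_i(b,d)=\big(b\times\alpha_i(b),\ B(\alpha_i(b),d)\big),\qquad\alpha_i(b)=H(e_i\times b),\qquad i=1,2,3.
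\]

\begin{lem}\label{alg}
If $F_0$ and all its iterated Lie derivatives along $Z_1,Z_2,Z_3$ vanish at $(b,d)$, then $d=0$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal Z$ be the common zero set of these functions. Along a trajectory of $Z_i$ starting in $\mathcal Z$, each of them is analytic in time and has a vanishing Taylor series. Hence $\mathcal Z$ is invariant under the three flows. These flows are complete and act on $d$ by invertible linear maps. The vectors $b\times\alpha_i(b)=S(b)^THS(b)e_i$ span the tangent plane at every $b$, so the flows can move $b$ to any point of $\mathbb S^2$. It is therefore enough to prove the claim for one value of $b$.

Choose a right-handed principal frame in which the eigenvalues of $G$ satisfy $0<G_3\le G_1,G_2$, and take $b=e_3$. The equation $F_0=0$ gives $d_3=0$. The vectors $\alpha_i(b)$ span $e_3^\perp$, so the equations $Z_iF_0=0$ give
\[
(e_3\times\alpha)^TJGd+G_3\,e_3^T(J\alpha\times d+Jd\times\alpha)=0\qquad\text{for all }\alpha\perp e_3.
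\]
Take $\alpha=e_1$ and $\alpha=e_2$, and use $2J_1=G_2+G_3$ and $2J_2=G_1+G_3$. This yields
\[
\big(G_1(G_2-G_3)+2G_2G_3\big)d_2=0,\qquad\big(G_2(G_1-G_3)+2G_1G_3\big)d_1=0.
\]
Both coefficients are positive, so $d=0$.
\end{IEEEproof}

Given an open-loop input $m$ on $[0,T]$, a \textit{nominal motion} is a solution of (\ref{sys}) with $w=0$. A \textit{companion} of this motion is any solution of $J\dot\omega'=J\omega'\times\omega'+m\times b$, with $b$ taken from the nominal motion. For an integer $N$, let $t_i=iT/(N+1)$ and $b_i=b(t_i)$, $i=1,\dots,N$. We call a pair $(m,\Omega)$ \textit{informative} if there is $c>0$ such that
\begin{align}
\sum_{i=1}^N|b_i\times X(e_i\times b_i)|^2&\ge c|X|^2,\label{E1}\\
\sum_{i=1}^N\big(b_i^TK(\omega'-\omega)(t_i)\big)^2|e_i\times b_i|^2&\ge c|\omega'(0)-\omega(0)|^2\label{E2}
\end{align}
for all symmetric $X$, all admissible $J$ and $r$, all $R(0)$, and all nominal motions and companions with $|\omega(0)|,|\omega'(0)|\le\Omega$.

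\begin{lem}\label{inform}
For every $\Omega_0>0$ there exist a smooth input $m_0$ with $|m_0|\le\bar m/2$, a number $\Omega_1\in(0,\Omega_0]$ and an integer $N$ such that $(m_0,\Omega_0)$ and $(0,\Omega_1)$ are both informative.
\end{lem}
\begin{IEEEproof}
Let $|X|=1$, let $d$ be any solution of (\ref{diff}) with $|d(0)|=1$, and set
\[
\mathcal I_1=\int_0^T|S(b)XS(b)|^2dt,\qquad \mathcal I_2=\int_0^T(b^TKd)^2dt.
\]
By the Arzel\`a--Ascoli theorem, the unit vector functions on $[0,T]$ with $\|r\|_s\le\Lambda$ and $\int_0^Trr^T\ge\mu I_3$ form a compact subset of $C^2$. Thus the parameters $(J,r,R(0),\omega(0),\omega'(0),X,d(0))$ range over a compact set. The two integrals are continuous in these parameters. By Gronwall's inequality they are also continuous in the bounded input $m$ for the $L^1$ norm, uniformly in the parameters. Note that $\mathcal I_1>0$ whenever $b$ is not constant. Indeed, $\mathcal I_1=0$ means that the quadratic form $x^TXx$ vanishes on every plane $b(t)^\perp$, and a nonzero quadratic form vanishes on at most two planes.

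Choose distinct times $\theta_j\in(0,T)$, $j\geq 1$, such that each of the three subsequences given by the residue of $j$ modulo $3$ is dense. Consider the input
\[
m_*(t)=\frac{\bar m}{4}\sum_{j:\ \theta_j\le t}2^{-j}e_j.
\]
Suppose that a polynomial $F$ satisfies $F(b(t),d(t))\equiv0$ under this input. Then
\[
\partial_bF\,(b\times\omega+R^T\dot r)+\partial_dF\,B(\bar\omega,d)\equiv0.
\]
In this identity, $b$, $d$ and $R^T\dot r$ are continuously differentiable. The functions $\omega$ and $\bar\omega$ have one-sided derivatives, and at $\theta_j$ the derivatives of both jump by $2^{-j}\bar m\,H(e_j\times b)/4$. Subtracting the one-sided derivatives of the identity shows that $Z_iF$ vanishes at time $\theta_j$ whenever $e_j=e_i$. By density, $Z_iF(b(t),d(t))\equiv0$ for $i=1,2,3$.

If $b$ were constant, we could take for $F$ the components of $b-b(0)$ and obtain $b\times\alpha_i(b)=0$ for all $i$, which is false. Hence $\mathcal I_1>0$. If $\mathcal I_2=0$, then by induction all iterated Lie derivatives of $F_0$ vanish at $(b(0),d(0))$, contrary to Lemma \ref{alg}. By compactness, both integrals have a uniform positive lower bound. The same is true for a smooth $m_0$, with $|m_0|\le\bar m/2$, that is close enough to $m_*$ in $L^1$.

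Next, let $m=0$ and $\omega(0)=\omega'(0)=0$. Then $d$ is constant and $b=R(0)^Tr$. By (\ref{PE}), $b$ is not constant and $\mathcal I_2\ge\mu|Kd|^2>0$. By compactness and continuity, both integrals remain uniformly positive for $|\omega(0)|,|\omega'(0)|\le\Omega_1$ if $\Omega_1$ is small.

In both cases $b$ and $d$ are uniformly Lipschitz. Consider the sums in (\ref{E1}) and (\ref{E2}), with $d$ in place of $\omega'-\omega$, multiplied by $T/N$. As $N\to\infty$ they converge uniformly to $\mathcal I_1/3$ and $2\mathcal I_2/3$. It remains to fix $N$ large and to use the linearity of (\ref{diff}) in $d$.
\end{IEEEproof}

The last lemma states that a fast rotation is always visible in the measurement.

\begin{lem}\label{fast}
There exist $\rho\in(0,1]$ and $L_*>0$ with the following property. If $|m|\le\bar m$, $|w|\le1$ and $|L(t)|\ge L_*$, then $[t,t+T]$ contains at least $\mu|L(t)|/4$ disjoint intervals on each of which the range of $b$ has diameter at least $3\rho$.
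\end{lem}
\begin{IEEEproof}
Consider first a torque-free motion with unit angular momentum $\ell$ and a constant unit vector $r$ with $|r\times\ell|^2\ge\mu/T$. If $b$ were constant on $[0,1]$, then $\omega$ would be parallel to $b$, and hence constant by conservation of energy. Euler's equation would give $J\omega\parallel\omega\parallel b$, that is, $\ell\parallel r$, a contradiction. By compactness, there is $\rho\in(0,1]$ such that $b([0,1])$ has diameter at least $4\rho$ for all such motions.

Now take $t=0$, $a=|L(0)|$ and $\ell=L(0)/a$. By (\ref{PE}), $\int_0^T|r\times\ell|^2\ge2\mu$. The set of times at which $|r\times\ell|^2\ge\mu/T$ thus has measure at least $\mu$. For large $a$, its part in $[0,T-1/a]$ has measure at least $\mu/2$, so it contains at least $\mu a/4$ points more than $1/a$ apart. On the interval of length $1/a$ that follows such a point, rescale time by $a$. The rescaled torque is $O(a^{-2})$, the rescaled momentum is $\ell+O(a^{-1})$, and $r$ varies by $O(a^{-1})$. For large $a$, the curve $b$ is therefore within $\rho/2$ of one of the curves considered above.
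\end{IEEEproof}

\subsection{Global detumbling with an unknown reference}
The proposed controller has two stages. The constants $M_0,\Omega_0,k,T_d$ are fixed in the proof of Theorem 1, $\rho$ is given by Lemma \ref{fast}, and $m_0,\Omega_1,N$ are given by Lemma \ref{inform}. None of them depends on $\nu$. The only parameters that do are the width and the height of the test pulses,
\begin{equation}\label{tune}
h=\nu^{1/s},\qquad A=\frac{\bar m}{2}\min\{1,h^{s/2-2}\}.
\end{equation}

\textit{Stage 1.} Apply $m=\bar mz/2$, where $z$ is a stored sample of $y$. Initially $z=y(0)$, and $z$ is reset to $y(t)$ whenever $|y(t)-z|=\rho$. Count the resets in consecutive windows of length $T$. The stage stops at the end $t_0$ of the first window with at most $M_0$ resets.

\textit{Stage 2.} Repeat the following cycle of length $T+T_d$, with time counted from the start of the cycle. Set $(m_b,\Omega)=(m_0,\Omega_0)$ in cycle $0$, and $(m_b,\Omega)=(0,\Omega_1)$ in all later cycles.
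\begin{itemize}
\item[$a)$] \textit{Probing.} On $[0,T]$ apply $m=m_b$, with the pulse $Ae_i$ added on $[t_i,t_i+h]$, $i=1,\dots,N$. Let $P_i^\pm$ be the polynomials of degree at most $l$ that interpolate $y$ at the times $t_i\pm jh/l$, $j=0,\dots,l$. Compute
\[
y_i=y(t_i),\quad v_i=\dot P_i^-(t_i),\quad p_i=\frac{(P_i^+-P_i^-)^{(2)}(t_i)}{A},\quad q_i=\frac{(P_i^+-P_i^-)^{(3)}(t_i)}{A}.
\]
\item[$b)$] \textit{Estimation.} At time $T$, choose $\hat J\in\mathcal J$ minimizing
\begin{equation}\label{LS1}
\sum_i|p_i-y_i\times\hat J^{-1}(e_i\times y_i)|^2,
\end{equation}
and let $\hat H,\hat K$ be the associated matrices. Among the solutions of
\begin{equation}\label{model}
\hat J\dot{\hat\omega}=\hat J\hat\omega\times\hat\omega+m\times y
\end{equation}
with $|\hat\omega(0)|\le\Omega$, choose one minimizing
\begin{equation}\label{LS2}
\sum_i\big|q_i-3v_i\times\hat H(e_i\times y_i)-y_i\times\hat H(e_i\times v_i)-(y_i^T\hat K\hat\omega(t_i))\,e_i\times y_i\big|^2.
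\end{equation}
Ties are broken by any fixed rule.
\item[$c)$] \textit{Damping.} On $[T,T+T_d]$, continue to integrate (\ref{model}) and apply
\begin{equation}\label{damp}
m=k\,(\hat J\hat\omega)\times y.
\end{equation}
\end{itemize}

\begin{theorem}
Let $s>3$, let Assumptions \ref{aJ}--\ref{an} hold, and let $\gamma$ be given by (\ref{gamma}). There exist design constants and positive numbers $\nu_0,C,\lambda$, depending only on $\mathcal J,s,\Lambda,T,\mu,\bar m$, such that the following holds for $\nu\le\nu_0$ and for every initial state in $SO(3)\times\mathbb R^3$.
\begin{itemize}
\item[$1)$] The input satisfies $|m|\le\bar m$, and Stage 1 ends at a time $t_0\le C(1+|\omega(0)|)$.
\item[$2)$] During every damping phase, $|\hat J-J|+|\hat\omega-\omega|\le C\nu^\gamma$.
\item[$3)$] For all $t\ge t_0$,
\[
|\omega(t)|\le Ce^{-\lambda(t-t_0)}+C\nu^\gamma.
\]
\item[$4)$] If $n=w=0$ and cycle $j$ is tuned with $2^{-j}\nu_0$ in place of $\nu$, then $|\omega(t)|\le Ce^{-\lambda(t-t_0)}$ for $t\geq t_0$. In particular, $R(t)$ converges to a constant attitude.
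\end{itemize}
\end{theorem}

\begin{IEEEproof}
The number $\nu_0$ is chosen last, small enough for each of the steps below.

\textit{Step 1: the first stage.} Let $\nu\le\rho/4$. Between consecutive resets $b$ moves by at least $\rho/2$, so the resets do not accumulate. Consider
\[
V=\frac12\omega^TJ\omega+\frac{\bar m}{4}|b-z|^2.
\]
Between resets $|b-z|\le2\rho$. Using $b\times\omega=\dot b-R^T\dot r$ and $b^T\dot b=b^TR^T\dot r=0$, we find
\[
\dot V=\frac{\bar m}{2}(b-z)^TR^T\dot r+\omega^Tw\le\bar m\rho\Lambda+\nu|\omega|.
\]
Each reset lowers $V$ by at least $\frac{\bar m}{4}((\rho-\nu)^2-\nu^2)\ge\bar m\rho^2/8$.

Suppose that a window contains $M$ resets. On an interval without resets, the range of $b$ has diameter at most $2(\rho+\nu)<3\rho$. Lemma \ref{fast} thus gives $|L|\le L_*+4M/\mu$ at the start of the window. Since the torque is bounded, $|\omega|\le C_1(1+M)$ throughout the window, for a constant $C_1$. The change of $V$ over the window therefore satisfies
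\[
\Delta V\le\bar m\rho\Lambda T+\nu TC_1(1+M)-M\bar m\rho^2/8.
\]
Take $\nu_0TC_1\le\bar m\rho^2/32$ and $M_0=1+32\Lambda T/\rho$. If $M>M_0$, then $\Delta V\le-M\bar m\rho^2/16$, while $V\le CM^2$ at the start of the window. Hence $\sqrt V$ drops by a fixed positive amount in each such window. This proves the bound on $t_0$, and shows that $|\omega(t_0)|\le\Omega_0:=C_1(1+M_0)$.

\textit{Step 2: the remaining constants.} Let $J_->0$ and $J_+$ be lower and upper bounds on the eigenvalues of the matrices in $\mathcal J$, and set
\[
\bar L=J_+\Omega_0+(2\bar m+1)T,\qquad k=\min\left\{\frac{\mu}{T^2},\frac{\bar m}{2\bar L}\right\}.
\]
Let $T_d$ be a multiple of $T$ so large that
\[
\vartheta:=(1-k\mu)^{T_d/T}\le\min\left\{\frac12,\frac{J_-\Omega_1}{2\bar L}\right\}.
\]
Consider a cycle that starts with $|\omega|\le\Omega$. Since $|y|\le2$, both $|J\omega|$ and $|\hat J\hat\omega|$ are at most $\bar L$ on $[0,T]$. Under (\ref{damp}),
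\[
\frac{d}{dt}|\hat J\hat\omega|^2=-2k|\hat J\hat\omega\times y|^2\le0,
\]
so $|m|\le2k\bar L\le\bar m$. The input bound is clear in the other phases. All trajectories in the cycle thus remain in a fixed compact set, and the constants in the $O(\cdot)$ terms below are uniform.

\textit{Step 3: estimation.} Put $\delta=\nu^\gamma=\max\{h^{s-3},h^{s/2-1}\}$. The tuning (\ref{tune}) gives
\begin{equation}\label{bal}
h^{s-3}/A=O(\delta),\qquad Ah=O(\delta),\qquad\nu\le\delta.
\end{equation}
For small $\nu_0$, the intervals $[t_i-h,t_i+h]$ are disjoint and lie in $[0,T]$. On one of them, consider the solution of (\ref{sys}) with $w=0$, the same input, and the same state at $t_i$. Its vector $b$ differs from $y$ by $O(\nu)=O(h^s)$. It also has a uniformly bounded seminorm $\|\cdot\|_s$ on each side of $t_i$, because $r$ does and $m$ is smooth there. On each side, $y$ is therefore within $O(h^s)$ of the one-sided Taylor polynomial of degree $l$ of this vector. By scaling, the $j$-th derivative of $P_i^\pm$ at $t_i$ equals the corresponding one-sided derivative up to $O(h^{s-j})$, for $j\le3\le l$.

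By Lemma \ref{jump} and (\ref{bal}), it follows that $y_i$, $v_i$, $p_i$ and $q_i$ are within $O(\delta)$ of $b$, $\dot b$ and the right-hand sides of (\ref{j2}) and (\ref{j3}), respectively, all evaluated at $t_i$ with $e=e_i$.

Now consider the nominal motion with input $m_b$ and the same state at the start of the cycle. The pulses and $w$ have total impulse $O(\delta)$. By Gronwall's inequality, the actual and nominal values of $R,\omega,b,\dot b$ differ by $O(\delta)$ on $[0,T]$. The conclusion of the previous paragraph thus also holds with the nominal values.

The cost (\ref{LS1}) is $O(\delta^2)$ at $J$, hence also at $\hat J$. Subtracting the two residuals and applying (\ref{E1}) with $X=\hat H-H$ gives $\hat H-H=O(\delta)$, and so $\hat J-J=O(\delta)$. Every solution of (\ref{model}) with $|\hat\omega(0)|\le\Omega$ is then within $O(\delta)$ of the companion with the same initial value. The cost (\ref{LS2}) is $O(\delta^2)$ for the initial value $\omega(0)$, hence also for the minimizer. Subtracting the residuals and applying (\ref{E2}) gives $\hat\omega(0)-\omega(0)=O(\delta)$. Finally, (\ref{sys}) and (\ref{model}) are driven by the same $m$, and their inertias and torques differ by $O(\delta)$. Thus $\hat\omega-\omega=O(\delta)$ during the whole cycle.

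\textit{Step 4: damping.} By Step 3, on $[T,T+T_d]$,
\[
\dot L=-k(I_3-rr^T)L+O(\delta).
\]
The homogeneous equation does not increase $|L|$. Over a window of length $T$, its transition matrix is within $k^2T^2/2$, in operator norm, of $I_3-k\int(I_3-rr^T)$. By (\ref{PE}), this integral lies between $2\mu I_3$ and $TI_3$. Since $kT^2\le\mu\le T$, the transition matrix has operator norm at most $1-k\mu$. Consequently,
\[
|L(T+T_d)|\le\vartheta|L(T)|+C\delta\le\vartheta\bar L+C\delta\le J_-\Omega_1
\]
for small $\nu_0$. The next cycle therefore starts with $|\omega|\le\Omega_1$. By induction, Steps 2 and 3 apply to every cycle, which completes the proof of $1)$ and $2)$.

Let $L_j$ be the momentum at the start of cycle $j$. For $j\ge1$ we have $m_b=0$, so probing changes $L$ by $O(\delta)$. Hence
\[
|L_{j+1}|\le\tfrac12|L_j|+C\delta,\qquad|L(t)|\le|L_j|+C\delta\quad\text{during cycle }j.
\]
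This gives $3)$. In the setting of $4)$, the same inequalities hold with $\delta=(2^{-j}\nu_0)^\gamma$ in cycle $j$, which gives exponential convergence.
\end{IEEEproof}

\begin{remark}
After cycle $0$, the only excitation consists of the short pulses. Their height balances two effects: the estimation error is of order $h^{s-3}/A$, while the pulses themselves create a spin of order $Ah$. For $s\ge4$ the two can be made of the same order. For $3<s<4$ this would require an unbounded input. These are the two branches of (\ref{gamma}).
\end{remark}

\subsection{Optimality of the residual spin}
We now show that no other design achieves a better order. The idea is to start a slow spin with a very small disturbance, and to hide it by a smooth change of the reference and a small noise.

\begin{theorem}
Let $s\ge3$. Suppose that some reference $r^*$ satisfies Assumption \ref{ar} strictly, that is, with constants $\Lambda^*<\Lambda$ and $\mu^*>\mu$. For every $J\in\mathcal J$ there exists $c>0$ such that, for every $\nu\in(0,1]$, every controller and every initial state, some scenario gives
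\[
\limsup_{t\to\infty}|\omega(t)|\ge c\,\nu^\gamma.
\]
The controller may depend on $J$, $\nu$ and the initial state. The conclusion remains true if it can command any torque $\tau$ with $|\tau|\le\bar m$ in place of $m\times b$.
\end{theorem}

\begin{IEEEproof}
Let $c\in(0,1]$ be small, and put
\[
h=\nu^{1/s},\qquad\delta=c\nu^\gamma,\qquad\eta=\min\{\delta^2,\delta h\}.
\]
Since $\delta=c\max\{h^{s-3},h^{s/2-1}\}$, we have
\begin{equation}\label{eta}
\delta\le c,\qquad\eta\le ch^{s-2}.
\end{equation}
In this proof, the constants $C$ do not depend on $c$, $\nu$ or the controller. Call a scenario \textit{quiet} if, from some time on, $n=w=0$ and $r$ is a constant rotation of $r^*$. We will prove the following claim.

\textit{Claim.} Suppose that a quiet scenario gives a residual spin less than $\delta$, and let $t_*>0$. Then there is another quiet scenario, equal to the first on $[0,t_*]$, whose solution satisfies $|\omega(t_2)|=\delta$ at some $t_2>t_*$.

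The claim implies the theorem. Start from $(r^*,0,0)$ and apply it repeatedly, each time with $t_*$ larger than the previous $t_2+1$. If the process stops, the last scenario has residual spin at least $\delta$. Otherwise the scenarios stabilize on every bounded interval. Their limit is a scenario, because Assumptions \ref{ar} and \ref{an} involve only windows of bounded length. By causality, its solution has $|\omega|=\delta$ at arbitrarily large times.

To prove the claim, let $(R,\omega)$ be the given solution and let $\tau=m\times b$ be its control torque. Choose $t_1>t_*+T+2$ such that, for $t\ge t_1-T-2$, the scenario has its quiet form and $|\omega|<\delta$.

\textit{Step 1: creating a spin.} Keep the function $\tau(t)$ fixed, and consider
\begin{equation}\label{second}
J\dot\omega'=J\omega'\times\omega'+\tau(t)+w_0(t),\qquad\omega'(t_1)=\omega(t_1),\qquad|w_0|\le\min\{\eta,\nu/2\}.
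\end{equation}
We show that some $w_0$ drives $|\omega'|$ to $\delta$. Suppose not. Let $\Phi_j$ be the flow of (\ref{second}) with $w_0=0$ from time $t_1+j$ to $t_1+j+1$. It preserves volume, since Euler's vector field has zero divergence. If $\omega'$ is a trajectory of this flow inside the unit ball and $|x|\le1$, then $\omega'(t)+(t-t_1-j)x$ solves the same equation with a disturbance of size at most $C|x|$. Hence, for a small open ball $\mathcal B$ centered at the origin and independent of $j$, the sets
\[
\mathcal A_0=\{\omega(t_1)\},\qquad\mathcal A_{j+1}=\Phi_j(\mathcal A_j)+\mathcal B
\]
consist of reachable states. They all lie in the ball of radius $\delta$. But the Brunn--Minkowski inequality gives $\mathrm{vol}(\mathcal A_{j+1})^{1/3}\ge\mathrm{vol}(\mathcal A_j)^{1/3}+\mathrm{vol}(\mathcal B)^{1/3}$, a contradiction.

Fix such a $w_0$, and let $t_2$ be the first time after $t_1$ at which $|\omega'|=\delta$. Set $w_0=0$ outside $[t_1,t_2]$, and let $\dot R'=R'S(\omega')$, with $(R',\omega')=(R,\omega)$ for $t\le t_1$. After $t_2$, the difference $d=\omega'-\omega$ satisfies $|\dot d|\le C(\delta+|d|)|d|$ by (\ref{diff}). For small $c$ it follows that $|d|\le3\delta$ up to time $t_2+2$.

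\textit{Step 2: smoothing the relative rotation.} Let $Q=R'R^T$ for $t\le t_2+2$, so that $Q=I_3$ for $t\le t_1$. Then $\dot Q=R'S(d)R^T=O(\delta)$ and
\[
\ddot Q=R'\big(S(\omega')S(d)-S(d)S(\omega)+S(B(\bar\omega,d))\big)R^T+R'S(Hw_0)R^T.
\]
The control torque has cancelled from this expression. The first term vanishes before $t_1$. After $t_1$, it is quadratic in $\omega$ and $\omega'$, which are $O(\delta)$ and have bounded derivatives. It is therefore $O(\delta^2)$, with Lipschitz constant $O(\delta)$. The second term is $O(\eta)$. Hence $\ddot Q$ oscillates by at most $C\eta$ on any interval of length $2h$.

Fix a smooth function $\phi$ supported in $[-1,1]$, with integral one and vanishing first and second moments. For $t\le t_2+1$, let $P(t)=\int Q(t-h\sigma)\phi(\sigma)d\sigma$. Taylor's formula and (\ref{eta}) give
\begin{equation}\label{close}
|P-Q|\le C\eta h^2\le Cc\nu.
\end{equation}
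Moreover, $|\dot P|+|\ddot P|\le C\delta$. For $j\ge3$, $P^{(j)}$ is the convolution of $\ddot Q$ with a kernel of integral zero and $L^1$ norm $O(h^{2-j})$. Thus
\[
|P^{(j)}|\le C\eta h^{2-j}\le Cch^{s-j},\qquad3\le j\le l+1.
\]
These bounds imply $\|P\|_s\le Cc$. This is immediate if $s$ is an integer. Otherwise $l\ge3$, and the H\"older quotient of $P^{(l)}$ is estimated with $j=l+1$ at distances below $h$, and with $j=l$ at larger distances.

Let $\Pi$ be the nearest-point projection onto $SO(3)$, which is smooth near $SO(3)$. Fix a smooth function $\chi\le1$ with $\chi(t)=t$ for $t\le0$ and $\chi$ constant for $t\ge1$. For small $c$, the rotation
\[
\tilde Q(t)=\Pi\big(P(t_2+\chi(t-t_2))\big)
\]
is well defined for all $t$. It equals $I_3$ for $t\le t_1-1$ and is constant for $t\ge t_2+1$. The chain rule gives $\|\tilde Q\|_s\le Cc$, and (\ref{close}) gives $|\tilde Q-Q|\le Cc\nu$ for $t\le t_2$.

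\textit{Step 3: hiding the spin.} Let $r'=\tilde Qr$. It coincides with $r$ up to time $t_1-1$. For $t\ge t_1-T-2$, the Leibniz rule gives $\|r'\|_s\le\Lambda^*+Cc$. Since $\tilde Q$ varies by $O(c)$ over a window of length $T$, (\ref{PE}) holds there with the constant $\mu^*-Cc$. So $r'$ satisfies Assumption \ref{ar} when $c$ is small.

Let $b'=R'^Tr'$. On $[t_1-1,t_2]$, define
\[
n'=b-b'=R'^T(Q-\tilde Q)r,\qquad w'=w_0+m\times(b-b').
\]
Both are bounded by $\nu$ when $c$ is small. Before $t_1-1$, keep the old noise and disturbance. After $t_2$, set $w'=0$ and let $n'$ decrease linearly to zero. Then $(r',n',w')$ is a quiet scenario.

Up to time $t_2$, the pair $(R',\omega')$ solves (\ref{sys}) in this scenario with the old input $m$, and it produces the old measurement $y$. By causality and uniqueness, it is the closed-loop solution on $[0,t_2]$. Since $|\omega'(t_2)|=\delta$, the claim is proved. If the torque is commanded directly, the same proof applies with $w'=w_0$.
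\end{IEEEproof}

\begin{remark}
Under the hypotheses of both theorems, the smallest residual spin that a controller can guarantee is of exact order $\nu^\gamma$ as $\nu\to0$. For $s=3$ we have $\gamma=0$, and Theorem 2 gives a positive floor that no improvement of the sensor removes. As $s\to\infty$, the exponent increases only to $1/2$. This is the cost of having to move the body in order to learn whether it is at rest.
\end{remark}

\section{Concluding discussion}
The work \cite{TRB} showed that known constant references make gyroscopes unnecessary. For the task of stopping the rotation, the present results show that the reference need not be known or constant. One direction that is smooth of order $s>3$ and persistently non-planar is enough, even when the inertia of the (non-flat) body is uncertain and the torque is small and orthogonal to that direction. Since the lower bound also covers known inertia and three-axis actuation, neither of these would improve the order of the residual spin.

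The results have limitations. The input $m_0$ and several constants come from compactness arguments, so the theorems identify the optimal order but do not provide a numerical tuning, and no simulations are reported. The controller estimates third derivatives, and the admissible level $\nu_0$ may be small for a given spacecraft. Finally, Theorem 2 concerns deterministic controllers facing worst-case errors. It does not exclude better performance when the noise is random or when the probing is randomized independently of the reference.

\begin{thebibliography}{99}
\bibitem{TRB} A. Tayebi, A. Roberts and A. Benallegue, ``Inertial measurements based velocity-free attitude stabilization,'' arXiv:1203.1526, 2012.
\bibitem{Benziane} L. Benziane, A. Benallegue, Y. Chitour and A. Tayebi, ``Inertial vector based attitude stabilization of rigid body without angular velocity measurements,'' arXiv:1501.04767, 2015.
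\bibitem{Berkane} S. Berkane and A. Tayebi, ``Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization,'' arXiv:1502.07386, 2015.
\bibitem{Magnis} L. Magnis and N. Petit, ``Angular velocity nonlinear observer from single vector measurements,'' arXiv:1503.03062, 2015.
\bibitem{Stickler} A. C. Stickler and K. T. Alfriend, ``Elementary magnetic attitude control system,'' \textit{J. Spacecraft and Rockets}, vol. 13, no. 5, pp. 282--287, 1976.
\bibitem{Desouky} M. A. Desouky and O. Abdelkhalik, ``A new variant of the B-dot control for spacecraft magnetic detumbling,'' \textit{Acta Astronautica}, vol. 171, pp. 14--22, 2020.
\bibitem{Willis} J. B. Willis, P. R. M. Fisch, A. Seletskiy and Z. Manchester, ``Building a better B-dot: Fast detumbling with non-monotonic Lyapunov functions,'' arXiv:2407.02724, 2024.
\bibitem{PsiakiOshman} M. L. Psiaki and Y. Oshman, ``Spacecraft attitude rate estimation from geomagnetic field measurements,'' \textit{J. Guidance, Control, and Dynamics}, vol. 26, 2003.
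\bibitem{Tortora} P. Tortora, Y. Oshman and F. Santoni, ``Spacecraft angular rate estimation from magnetometer data only using an analytic predictor,'' \textit{J. Guidance, Control, and Dynamics}, vol. 27, 2004.
\bibitem{Avanzini} G. Avanzini and F. Giulietti, ``Magnetic detumbling of a rigid spacecraft,'' \textit{J. Guidance, Control, and Dynamics}, vol. 35, no. 4, pp. 1326--1334, 2012.
\bibitem{Invernizzi} D. Invernizzi and M. Lovera, ``A projection-based controller for fast spacecraft detumbling using magnetic actuation,'' \textit{Automatica}, vol. 113, 108779, 2020.
\bibitem{Lovera} M. Lovera and A. Astolfi, ``Spacecraft attitude control using magnetic actuators,'' \textit{Automatica}, vol. 40, no. 8, pp. 1405--1414, 2004.
\bibitem{Celani} F. Celani, ``Robust three-axis attitude stabilization for inertial pointing spacecraft using magnetorquers,'' arXiv:1411.2756, 2014.
\bibitem{Psiaki} M. L. Psiaki, ``Global magnetometer-based spacecraft attitude and rate estimation,'' \textit{J. Guidance, Control, and Dynamics}, vol. 27, 2004.
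\bibitem{Bryan} G. H. Bryan, ``On the beats in the vibrations of a revolving cylinder or bell,'' \textit{Proc. Cambridge Philosophical Society}, vol. 7, 1890.
\bibitem{Coron} J.-M. Coron, ``On the stabilization of controllable and observable systems by an output feedback law,'' \textit{Mathematics of Control, Signals, and Systems}, vol. 7, 1994.
\bibitem{Hermann} R. Hermann and A. J. Krener, ``Nonlinear controllability and observability,'' \textit{IEEE Trans. Automatic Control}, vol. 22, 1977.
\bibitem{Levant} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \textit{Int. J. Control}, vol. 76, 2003.
\bibitem{Bupp} R. T. Bupp, D. S. Bernstein, V. Chellaboina and W. M. Haddad, ``Resetting virtual absorbers for vibration control,'' \textit{J. Vibration and Control}, vol. 6, 2000.
\bibitem{Nair} G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, ``Feedback control under data rate constraints: An overview,'' \textit{Proc. IEEE}, vol. 95, 2007.
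\end{thebibliography}

\end{document}
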